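# Robust Class-Weighted Classification with an Effective Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Dan, Khim and Ravikumar (2020) bound the excess risk of a margin classifier under the worst class weighting in a set $Q$. Their bound is a sum of class-wise complexities, multiplied by the number of classes $k$. For scores of Rademacher complexity $C/\sqrt n$, we give a learner whose excess risk is of order $C\sqrt{M\kappa/n}$. Here $M$ is the largest admissible weight, and $\kappa\le k$ is an effective number of classes, which can stay bounded as $k$ grows. The bound holds for every $n$ up to a factor $\log^2 n$, and with no logarithm once $n$ is polynomially large. We prove a matching lower bound for the standard risk, the worst-class risk and label conditional value at risk (LCVaR), under mild conditions on the class probabilities. Our learner returns a randomized classifier outside the given function class. We show that no learner confined to that class attains the rate, so it cannot be reached by a sharper analysis of empirical risk minimization.

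## 1 Introduction

Large label sets usually have long tails: a few labels account for most of the data, while thousands of others are rare. Weighting the classes protects the rare labels, but the right weights are seldom known. Xu et al. (2020) therefore proposed minimizing the worst weighted risk over a set $Q$ of weightings.

Their main theorem analyzes empirical risk minimization (ERM) for this objective. When the scores have Rademacher complexity at most $C/\sqrt n$, it gives excess risk of order

$$
\frac{kC}{\sqrt n}\,\sup_{q\in Q}\sum_{b=1}^k q_b\sqrt{p_b}\;+\;\sup_{q\in Q}\|q\|_1\sqrt{\frac{\log(k/\delta)}{n}},\tag{1}
$$

where $p_b$ is the probability of class $b$. The factor $k$ appears because the margin of an example depends on all $k$ scores, including those of labels that almost never occur.

In this paper we ask how much of this cost belongs to the problem itself. First, we construct a learner that pays for each score only in proportion to the square root of the weighted mass of its class. For the standard risk and large $n$, this deletes the factor $k$ from (1). Second, we show that the resulting rate is minimax optimal for the principal choices of $Q$. Finally, we show that every learner that outputs a member of the function class pays at least $\sqrt{k\log k}$, whatever $p$ and $Q$ are.

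Section 2 fixes the setting. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

### 1.1 Further Related Work

Margin bounds linear in $k$ are due to Kuznetsov et al. (2015) and Maximov and Reshetova (2015). Gaussian comparison and covering arguments improve the dependence on $k$ (Lei et al., 2015; Musayeva et al., 2019; Attias and Kontorovich, 2024). For arbitrary score classes, the strongest result we know is the contraction inequality of Foster and Rakhlin (2019). For the standard risk it gives $C\sqrt{k/n}\,\log^{3/2+\eta}n$ for each $\eta>0$. Cao et al. (2019) and Cortes et al. (2025) give margin bounds designed for imbalanced data. All of these are uniform convergence results. Theorem 2(b) shows that uniform convergence of the margin risk cannot yield our rate.

Improper learners are known to help in multiclass problems (Daniely and Shalev-Shwartz, 2014). The closest algorithm to ours is that of Cohen et al. (2025) for the unweighted zero-one loss. It builds a finite cover, narrows the candidate labels by multiplicative weights, and then learns among those candidates, with logarithmic losses. We follow the same outline, but replace lists of candidates by probability forecasts. The forecasts let us avoid logarithms in the leading term and charge each class according to its mass.

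We obtain the forecasts by defensive forecasting (Vovk et al., 2005), and their guarantee is a multiplicative form of outcome indistinguishability (Dwork et al., 2021). Our decision rule uses the sparsemax projection (Martins and Astudillo, 2016). The last stage is a standard stochastic saddle-point method, analyzed with the auxiliary sequence of Nemirovski et al. (2009).

## 2 Preliminaries

### 2.1 Class Weighted Risk

We observe $n$ independent copies of $(X,Y)\in\mathcal X\times[k]$, where $k\ge2$ and $p_b=\mathbb P(Y=b)>0$. A *weighting* is a vector $q\ge0$ with $\sum_bq_bp_b=1$. We fix a nonempty compact convex set $Q$ of weightings.

For a score function $f:\mathcal X\to\mathbb R^k$, let

$$
u^f_y(x)=\Big[f_y(x)-\max_{b\ne y}f_b(x)\Big]_0^1,
$$

where $[\cdot]_0^1$ clips to $[0,1]$. The multiclass margin loss is $1-u^f_y(x)$.

A *randomized classifier* $h$ predicts $y$ at $x$ with probability $h_y(x)$ and has loss $1-h_y(x)$. This is the expected margin loss of the one-hot score vector of its prediction. For either kind of predictor, $R_b$ is the expected loss given $Y=b$, and

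$$
R_q=\sum_bq_bp_bR_b,\qquad R_Q=\sup_{q\in Q}R_q .
$$

Given a class $\mathcal F$ of score functions, the excess risk is

$$
\mathcal E_Q(h)=R_Q(h)-\inf_{f\in\mathcal F}R_Q(f).
$$

This is the benchmark of Xu et al. (2020). A learner is *proper* if it outputs a member of $\mathcal F$.

### 2.2 Complexity of the Scores

Let $\mathcal G=\Pi_1(\mathcal F)=\{f_b:f\in\mathcal F,\ b\in[k]\}$. We use the assumption under which Xu et al. derive (1).

**Assumption A.** For some $C\ge1$, every $m$ and all $x_1,\dots,x_m\in\mathcal X$,

$$
\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\epsilon_ig(x_i)\le\frac C{\sqrt m},
$$

where the $\epsilon_i$ are independent uniform signs.

Learners are given $\mathcal F$, $C$, $Q$ and the vector $p$ that normalizes $Q$. The letters $K$ and $c$ denote positive universal constants that may change from line to line. We assume the usual measurability of suprema and selections.

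## 3 Robust Class Weighted Risk

Three parameters of the uncertainty set enter our bounds.

**Definition 1.** Let

$$
M=\max_{q\in Q}\|q\|_\infty,\qquad \sigma^2=\max_{q\in Q}\sum_bp_bq_b^2,\qquad \kappa=\max_{q\in Q}\Big(\sum_b\sqrt{q_bp_b}\Big)^2 .
$$

We call $\kappa$ the *effective number of classes*. We write $\bar w_b=\bar q_bp_b$ for a weighting $\bar q$ that attains it.

Note that $1\le\sigma^2\le M$ and $1\le\kappa\le k$.

**Theorem 1.** *Suppose Assumption A holds. For $\delta\in(0,1)$, put*

$$
\tau=\sqrt{\frac{M\,(C^2+\log(1/\delta))}{n}},\qquad \varepsilon=\tau\sqrt\kappa .
$$

*There is a learner whose output, a randomized classifier $\hat h$, satisfies with probability at least $1-\delta$*

$$
\mathcal E_Q(\hat h)\le K\varepsilon+K\tau\log^2(en)\sum_{b=1}^k\sqrt{\min\{\bar w_b,\varepsilon\}} .\tag{2}
$$

*In particular, $\mathcal E_Q(\hat h)\le K\varepsilon\log^2(en)$ for every $n$, and $\mathcal E_Q(\hat h)\le K\varepsilon$ whenever $\tau^2k^4\log^8(en)\le\kappa$.*

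The two consequences follow by bounding the sum in (2) by $\sqrt\kappa$ and by $k\sqrt\varepsilon$, respectively. The first does not involve $k$ at all.

The idea of the learner is as follows. It first builds a forecast $\pi$ of the label at each input. The forecast need not be close to $\mathbb P(Y=\cdot\mid X)$. It only has to pass a finite family of tests. For a weighting $q$, the learner then consults the score $f_b$ only where $\pi_bq_b$ is comparable to $\max_a\pi_aq_a$. The tests guarantee that little is lost by ignoring the other scores. They also guarantee that the score $f_b$ is charged a variance of only about $Mq_bp_b$.

### 3.1 Lower Bounds

**Theorem 2.** *Fix $p$, $Q$ and $C\ge3$, and let $n\ge K(CkM)^2$. In each case below there is a finite class $\mathcal F$ satisfying Assumption A with the following property. For every learner of the stated type, some distribution with class probabilities $p$ makes the inequality hold with probability at least $1/7$.*

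*(a) Suppose some $q\in Q$ has $\max_bq_bp_b\le3/4$. Then every learner has*

$$
\mathcal E_Q\ge c\,C\sigma\sqrt{\kappa/n}.
$$

*(b) Every proper learner has*

$$
\mathcal E_Q\ge c\,C\sigma\sqrt{k\log k/n}.
$$

The condition in (a) excludes only sets $Q$ in which every weighting is dominated by a single class. The excess risk of ERM is at most twice the uniform deviation of the empirical robust risk, so (b) bounds that deviation from below too.

Let $\mathfrak M_n$ be the smallest excess risk that a learner can guarantee with probability $0.9$ under all distributions with class probabilities $p$, for the worst class satisfying Assumption A. Theorems 1 and 2(a) give the following.

**Corollary 1.** *Suppose $C\ge3$, the condition of Theorem 2(a) holds, and $n\ge KC^2M^2k^4\log^8(en)$. Then*

$$
c\,C\sqrt{\frac{\sigma^2\kappa}{n}}\le\mathfrak M_n\le KC\sqrt{\frac{M\kappa}{n}} .
$$

The two sides match whenever $M\le K\sigma^2$. Since $\sigma\le\sup_q\sum_bq_b\sqrt{p_b}$, the gain over (1) is then a factor of order at least $k/\sqrt\kappa\ge\sqrt k$.

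### 3.2 Label CVaR

LCVaR at level $\alpha$ is the robust risk over all weightings with $\|q\|_\infty\le1/\alpha$. Here $M\le1/\alpha$ and $\bar w_b=\min\{p_b/\alpha,\theta\}$, where $\theta$ makes these numbers sum to one.

Suppose the classes with $p_b\le\alpha/2$ have total probability at least $\alpha$. Give them weight $1/\alpha$ one at a time until the weighted mass reaches one, with a smaller weight on the last class if needed. The fully weighted classes have probability at least $\alpha/2$. Hence $\sigma^2\ge1/(2\alpha)$, the condition of Theorem 2(a) holds, and Corollary 1 determines the rate.

| Risk | First term of (1) | Order of $\mathfrak M_n$ |
|---|---|---|
| Standard, $\max_bp_b\le3/4$ | $kC\sum_b\sqrt{p_b/n}$ | $C\sum_b\sqrt{p_b/n}$ |
| Worst class | $kC/\sqrt{np_{\min}}$ | $C\sqrt{k/(np_{\min})}$ |
| LCVaR, uniform $p$, $\alpha\ge2/k$ | $k^{3/2}C/\sqrt n$ | $C\sqrt{k/(\alpha n)}$ |
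| LCVaR, $p$ as above | at least $kC/\sqrt{2\alpha n}$ | $C\sqrt{\kappa/(\alpha n)}$ |

For a long-tailed example, let $p_b\propto b^{-s}$ with $s>2$, and fix $s$, $\alpha$, $C$ and $\delta$. Then $\kappa$ is bounded and the sum in (2) is $O(\varepsilon^{1/2-1/s})$. The excess LCVaR is therefore $O(n^{-1/2})$, uniformly in $k$.

## 4 Discussion

For the risks in the table, the cost of robust class weighting is governed by $\kappa$ rather than $k$, and attaining it requires leaving the function class.

Our result has several limits. It uses Assumption A, whereas the general form of the theorem of Xu et al. allows distribution-dependent complexities. The learner searches exponentially large covers, so the guarantee is statistical only. When $\sigma^2$ is much smaller than $M$, our bounds do not match, and one should use ERM if (1) is the smaller bound. Finally, we do not know whether the second term of (2) can be removed for all $n$.

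## Appendix A Organization

Appendix B proves Theorem 1, starting with four lemmas. Appendix C proves Theorem 2. Appendix D states the standard results (S1)–(S7) used in both.

## Appendix B Robust Weighting Proofs

Assumption A with $m=1$ gives $|g(x)-g'(x)|\le2C$ for all $g,g'\in\mathcal G$. Subtracting one fixed member of $\mathcal G$ from every score changes neither the margins nor Assumption A. So we assume $|g|\le2C$ for all $g\in\mathcal G$. Products of vectors are taken coordinatewise.

### B.1 Consequences of Assumption A

**Lemma 1.** *Let $\nu$ be a finite measure on $\mathcal X$. Let $Z$ be the centered Gaussian process on a finite subset of $\mathcal G$ with covariance $\int gg'\,d\nu$. Then $\mathbb E\max_g|Z(g)|^2\le KC^2\nu(\mathcal X)$.*

*Proof.* By scaling, let $\nu(\mathcal X)=1$. For independent $X_i\sim\nu$, the vector $(m^{-1/2}\sum_i\epsilon_ig(X_i))_g$ converges in law to $Z$ and has bounded second moments. Hence $\mathbb E\max_gZ(g)\le C$. Each $Z(g)$ has variance at most $4C^2$. Symmetry then gives $\mathbb E\max|Z|\le4C$, and the Gaussian Poincaré inequality gives $\operatorname{Var}(\max|Z|)\le4C^2$. ∎

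If $\mathcal G$ shatters $m$ points with margin $\gamma$, then $\gamma\le C/\sqrt m$. By (S1), for $\gamma\le1$ and any set of at most $2m$ points, $\mathcal G$ therefore contains a sup-norm $\gamma/3$-cover of itself on those points, of log-cardinality at most

$$
H_\gamma=K(C/\gamma)^2\log^2(2mC/\gamma).
$$

**Lemma 2.** *Fix $g\in\mathcal G^l$ and $t\ge1$, and draw $m$ independent inputs. With probability at least $1-e^{-t}$, every $\tilde g\in\mathcal G^l$ that is within $\gamma/3$ of $g$ in all coordinates on the sample satisfies*

$$
\mathbb P\big(\|g(X)-\tilde g(X)\|_\infty>\gamma\big)\le K(lH_\gamma+t)/m .
$$

*Proof.* Suppose some such $\tilde g$ deviates by more than $\gamma$ with probability above $\eta\ge8/m$. With probability at least $1/2$, it does so on at least $m\eta/2$ points of an independent second sample of size $m$. Take a $\gamma/3$-cover of $\mathcal G^l$ on the pooled sample. One of its members deviates from $g$ by more than $2\gamma/3$ on at least $m\eta/2$ points of the second sample and on none of the first. Under random swaps between the samples, a fixed member does this with probability at most $2^{-m\eta/2}$. The original event thus has probability at most $2e^{lH_\gamma}2^{-m\eta/2}$. Solve for $\eta$. ∎

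### B.2 Forecasts

A *forecaster* is a Markov kernel $\Lambda$ that assigns to $x$ a random probability vector $\pi$ on $[k]$. Given $(X,Y)$, we draw $\pi\sim\Lambda(X,\cdot)$ and then a synthetic label $Y'\sim\pi$. A *test* is a function $\phi(x,\pi,y)\in[0,1]$.

**Lemma 3.** *Consider finitely many tests, with positive weights $W_\phi$ of sum at most one, and let $t\ge1$. From $m$ examples one can construct a forecaster such that the following holds with probability at least $1-e^{-t}$. For every test, each of $\mathbb E\phi(X,\pi,Y)$ and $\mathbb E\phi(X,\pi,Y')$ is at most $8/7$ times the other, plus $K(\log(1/W_\phi)+t)/m$.*

*Proof.* To each test attach the two bets

$$
\chi(x,\pi,y)=\pm\tfrac1{30}\Big(\phi(x,\pi,y)-\sum_a\pi_a\phi(x,\pi,a)\Big),
$$

each with initial capital $W_\phi/2$. Fix a finite grid of $\ell_1$-mesh $1/m$ in the simplex.

At step $i$, let $\bar\chi$ be the average of the bets, weighted by their current capital. It satisfies $\sum_y\pi_y\bar\chi(x,\pi,y)=0$. So for any law of $y$, the nearest grid point $\pi$ gives $\bar\chi$ a mean of at most $1/m$. By the minimax theorem for finite games, for each $x$ there is a law $\Lambda_i(x,\cdot)$ on the grid with

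$$
\int\bar\chi(x,\pi,y)\,\Lambda_i(x,d\pi)\le1/m\quad\text{for all }y .
$$

Now observe $(X_i,Y_i)$ and multiply the capital of each bet by $1+\chi_i$, where $\chi_i=\int\chi(X_i,\pi,Y_i)\Lambda_i(X_i,d\pi)$. After $m$ steps, return $\Lambda=m^{-1}\sum_i\Lambda_i$.

The total capital never exceeds $e$, so $\prod_i(1+\chi_i)\le2e/W_\phi$. Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ examples. The variable

$$
\prod_i\frac{(1+\chi_i)^{-1}}{\mathbb E_{i-1}(1+\chi_i)^{-1}}
$$

has mean one. With probability at least $1-e^{-t}$, it is at most $2e^t/W_\phi$ for all bets. On this event,

$$
m\,\mathbb E[\chi-2\chi^2]\le-\sum_i\log\mathbb E_{i-1}(1+\chi_i)^{-1}\le1+t+2\log(2/W_\phi),
$$

where $\chi=\chi(X,\pi,Y)$. The first inequality uses $(1+s)^{-1}\le1-s+2s^2$ for $|s|\le1/2$, and Jensen's inequality.

Let $A$ and $B$ be the two means in the statement. Then $\mathbb E\chi=\pm(A-B)/30$ and $\mathbb E\chi^2\le(A+B)/900$. Hence

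$$
|A-B|\le(A+B)/15+K(\log(1/W_\phi)+t)/m,
$$

which rearranges to the claim. ∎

### B.3 The Decision Rule

Let $L$ be a nonempty set of labels, $z\in[0,\infty)^L$ and $f\in\mathbb R^L$. For $z\ne0$, put $r=z/\|z\|_\infty$ and

$$
\beta_a=\Big[20\min\Big\{r_a-\tfrac12,\ \min_{b\ne a}\max\{f_a-f_b,\ \tfrac12-r_b\}\Big\}\Big]_0^1,\qquad v(z,f)=\operatorname{proj}(20r+5\beta).
$$

Here $\operatorname{proj}$ is Euclidean projection onto the probability simplex on $L$. Let $v(0,f)$ be uniform. Thus $\beta$ is a bonus for the highest score among the labels with large $z$.

**Lemma 4.** *Write $v=v(z,f)$ and $v'=v(z',f')$.*

1. *If $v_b>0$, then $z_b^2\ge0.49\|z\|_\infty^2$.*
2. *Suppose $f_a\ge f_b+1/20$ for all $b\ne a$. Then $z_a^2\le\frac34z_b^2$ for every $b\ne a$ with $v_b>0$.*
3. *If $\|f\|_\infty,\|f'\|_\infty\le2C$, then $\|zv-z'v'\|_2\le K(\|zf-z'f'\|_2+C\|z-z'\|_2)$.*

*Proof.* Parts 1 and 2 are trivial for $z=0$, so let $z\ne0$. At most one coordinate of $\beta$ is nonzero, because $\beta_a,\beta_b>0$ would force $r_a,r_b>1/2$ and then $f_a>f_b>f_a$.

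The projection has the form $v_b=(20r_b+5\beta_b-\theta)_+$. Since $\max_br_b=1$ and $v\le1$, we have $\theta\ge19$. So $v_b>0$ implies $r_b>0.7$, and it implies $r_b>0.95$ if $\beta_b=0$. This proves part 1.

For part 2, if $r_a<0.6$ use $(0.6/0.7)^2<3/4$. Otherwise $\beta$ is the unit vector $e_a$. If $r_a\ge0.8$, then $v=e_a$. If $0.6\le r_a<0.8$, use $(0.8/0.95)^2<3/4$.

For part 3, first let $z=z'$. The vector $\beta$ depends only on the scores $f_b$ with $r_b>0.45$, and it is $40$-Lipschitz in them in sup norm. The difference $\beta-\beta'$ has at most two nonzero coordinates, and projection is nonexpansive. Hence

$$
\|z(v-v')\|_2\le K\|z(f-f')\|_2 .\tag{3}
$$

Next let $f=f'$. We claim that

$$
\|zv-z'v'\|_2\le K\|z-z'\|_2 .\tag{4}
$$

This is clear if either vector is zero. Otherwise assume $s=\|z'\|_\infty/\|z\|_\infty\le1$, and put $d=\|z-z'\|_2/\|z\|_\infty$. Then $1-s\le d$ and $\|r-r'\|_\infty\le2d$, so $\|\beta-\beta'\|_2\le Kd$. For $\xi=20r+5\beta$ and $\xi'=20r'+5\beta'$,

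$$
\|\xi-s\xi'\|_2\le20d+5\|\beta-s\beta'\|_2\le Kd .
$$

The point $v'+s(\xi'-v')$ also projects to $v'$. Therefore

$$
\|v-v'\|_2\le\|\xi-s\xi'\|_2+(1-s)\|v'\|_2\le Kd,
$$

which gives (4).

In general, pass from $(z,f)$ to $(z\wedge z',f)$, then to $(z\wedge z',f')$, then to $(z',f')$. Apply (3), (4) and the coordinatewise inequality $(z\wedge z')|f-f'|\le|zf-z'f'|+2C|z-z'|$. ∎

### B.4 Proof of Theorem 1

**Reductions.** Replace $C$ by $(C^2+\log(1/\delta))^{1/2}$. Assumption A still holds, $\tau=C\sqrt{M/n}$, and it suffices to fail with probability at most $e^{-C^2}$. We may assume $\varepsilon<1$ and $n\ge8$, since otherwise (2) is trivial.

Put $t=C^2+3$ and $\lambda=\log(en)$. Split off four parts of the data, each of size $m=\lfloor n/4\rfloor$. The analysis of each part is conditional on the earlier ones. Fix $f^*\in\mathcal F$ with $R_Q(f^*)\le\inf_{\mathcal F}R_Q+\varepsilon$, and write $u=u^{f^*}$. Define the gain

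$$
G_q(h)=\mathbb E[q_Yh_Y(X)]=1-R_q(h).
$$

Let $\omega_b=\sqrt{\bar w_b}$, so that $\sum_b\omega_b=\sqrt\kappa$. The square root has infinite slope at zero, so $\omega_b=0$ forces $q_b=0$ throughout $Q$. We omit such classes from sums containing $1/\omega_b$. First-order optimality of $\bar q$ gives

$$
\sum_b\frac{q_bp_b}{\omega_b}\le\sqrt\kappa\qquad(q\in Q).\tag{5}
$$

For $j\ge0$, define

$$
L_j=\{b:2^j\tau\le\omega_b\le2^{1-j}\sqrt\kappa\},\qquad\gamma_j=\frac{2^{-j}}{50},\qquad D_j=4^j|L_j|C^2\lambda^2 .
$$

We use only the finitely many levels with $L_j\neq\emptyset$. All of them lie in $L_0=\{b:\omega_b\ge\tau\}$. This set is nonempty because $\max_b\omega_b\ge\kappa^{-1/2}>\tau$, and $|L_0|\le\tau^{-2}\le n$. Summing a geometric series for each class gives

$$
\rho:=\frac Mn\sum_j2^{-j}D_j\le2\tau\lambda^2\sum_b\min\Big\{\omega_b,\frac{2\varepsilon}{\omega_b}\Big\}\le4\tau\lambda^2\sum_b\min\{\omega_b,\sqrt\varepsilon\}.
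$$

It therefore suffices to prove $\mathcal E_Q(\hat h)\le K(\varepsilon+\rho)$.

**Step 1: covers.** Let $\mathcal G_j\subset\mathcal G$ be a smallest sup-norm $\gamma_j/3$-cover on the first part of the data, and put $\mathcal N_j=\mathcal G_j^{L_j}$. A nonempty level has $2^jC\le\sqrt n$, so $\log|\mathcal N_j|\le KD_j$.

Apply Lemma 2 at level $j$ with $t+j$ in place of $t$. With probability at least $1-2e^{-t}$, there are $\tilde f^j\in\mathcal N_j$ such that the sets

$$
B_j=\Big\{x:\max_{b\in L_j}|\tilde f^j_b(x)-f^*_b(x)|>\gamma_j\Big\}
$$

satisfy

$$
\mathbb P(X\in B_j)\le KD_j/n\quad\text{for all }j.\tag{6}
$$

Also choose $Q'\subset Q$, of size at most $n^{|L_0|}$, that approximates every $q\in Q$ to within $M/n$ on the coordinates in $L_0$.

**Step 2: tests.** For $q\in Q'$ and $f\in\mathcal N_0$, put

$$
z=(\sqrt{\pi_bq_b})_{b\in L_0},\qquad v=v(z,f(x)),\qquad \psi_{q,f}(x,\pi,y)=q_yv_y,
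$$

where $v$ is extended by zero outside $L_0$. Let $\Psi$ be the family of these functions, indexed by $(q,f)$. Then $\log|\Psi|\le KD_0$.

Call $f$ *decisive* at $x$, with winner $a\in L_0$, if $f_a(x)\ge f_b(x)+1/20$ for all other $b\in L_0$. For $j\ge1$ and $f^j\in\mathcal N_j$, let $a_j(x)\in L_j$ be a label maximizing $f^j_b(x)$. Define nonnegative vectors as follows.

| | $\phi^-$ | $\phi^0$ | $\phi^j$, $j\ge1$ |
|---|---|---|---|
| decisive, with winner $a$ | $v-v_ae_a$ | $(1-v_a)e_a$ | $0$ |
| not decisive | $v$ | $\sum_{b\in L_0}\omega_be_b/(10\sqrt\kappa)$ | $e_{a_j(x)}/5$ |

Apply Lemma 3 to the second part of the data, with three families of tests:

- **(T1)** $q_y\phi^-_y/M$ and $q_y\phi^j_y/M$ for $j\ge0$, over all choices of $q$, $f$ and $f^j$.
- **(T2)** $(\psi-\psi')^2/M^2$ for $\psi,\psi'\in\Psi$.
- **(T3)** $\mathbf 1\{y=b\}$ for $b\in L_0$.

By the cardinality bounds above, the weights can be chosen so that $\log(1/W)$ is at most $K(D_0+D_j)$ for tests involving $\phi^j$, at most $KD_0$ for the other tests in (T1) and (T2), and at most $K\lambda$ in (T3). We condition on the conclusion of Lemma 3.

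The resulting forecaster defines randomized classifiers

$$
h^{q,f}(x)=\int v(z,f(x))\,\Lambda(x,d\pi),\qquad\text{with}\quad G_q(h^{q,f})=\mathbb E\psi_{q,f}(X,\pi,Y).
$$

**Step 3: approximation.** We claim that

$$
G_q(h^{q,\tilde f^0})\ge1-R_Q(f^*)-K(\varepsilon+\rho)\qquad(q\in Q').\tag{7}
$$

Use $f=\tilde f^0$ and $f^j=\tilde f^j$ in the table, and put $\phi^+=\sum_{j\ge0}2^{-j}\phi^j$. We first show that, pointwise,

$$
u_y\le v_y-\phi^-_y+\phi^+_y+\frac\tau{\omega_y}+\sum_j2^{-j}\mathbf 1\{x\in B_j\}.\tag{8}
$$

Since $v-\phi^-\ge0$, this is clear if $y\notin L_0$ or $x\in B_0$. Assume neither holds.

If $f$ is decisive, then $v-\phi^-+\phi^+=e_a$. Moreover $u_y=0$ for $y\ne a$, because $2\gamma_0<1/20$. So (8) holds.

If $f$ is not decisive, then $u_y\le1/20+2\gamma_0<1/10$. When $u_y>0$, choose $j\ge1$ with $2^{-j}/10<u_y\le2^{-j}/5$. There are three cases.

- If $\omega_y<2^j\tau$, then $u_y\le\tau/\omega_y$.
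- If $\omega_y>2^{1-j}\sqrt\kappa$, then $u_y\le\phi^0_y$.
- Otherwise $y\in L_j$. Since $u_y>2\gamma_j$, either $x\in B_j$ or $a_j(x)=y$. In the latter case $u_y\le2^{-j}\phi^j_y$.

This proves (8).

Next, we have $\sum_bz_b^2\phi^+_b\le\frac34\sum_bz_b^2\phi^-_b$ pointwise. In the decisive case this follows from Lemma 4(2). In the other case the left side is at most $0.3\|z\|_\infty^2$, while $\sum_bz_b^2\phi^-_b\ge0.49\|z\|_\infty^2$ by Lemma 4(1). Since $z_b^2=\pi_bq_b$, the tests (T1) now give

$$
\mathbb E\,q_Y\phi^+_Y\le\tfrac87\,\mathbb E\,q_{Y'}\phi^+_{Y'}+K\rho\le\tfrac67\,\mathbb E\,q_{Y'}\phi^-_{Y'}+K\rho\le\tfrac{48}{49}\,\mathbb E\,q_Y\phi^-_Y+K\rho .
$$

Multiply (8) by $q_y$ and take expectations. The last display, (5) and (6) yield (7), because $\mathbb E\,q_Yu_Y=1-R_q(f^*)\ge 1-R_Q(f^*)$.

**Step 4: estimation.** Draw a forecast independently for each example in the third part of the data. Let $P_m$ be the empirical law of the triples $(X,\pi,Y)$, and $P$ their population law. We claim that, with probability at least $1-e^{-t}$,

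$$
\max_{\psi\in\Psi}|P_m\psi-P\psi|\le K(\varepsilon+\rho).\tag{9}
$$

Take $\psi=\psi_{q,f}$ and $\psi'=\psi_{q',f'}$. For $b\in L_0$,

$$
\sqrt{\pi_b}\,(q_bv_b-q'_bv'_b)=\sqrt{q_b}\,(z_bv_b-z'_bv'_b)+\sqrt{q'_b}\,(z_b-z'_b)v'_b .
$$

By Lemma 4(3),

$$
\sum_b\pi_b(q_bv_b-q'_bv'_b)^2\le KM\big(\|zf-z'f'\|_2^2+C^2\|z-z'\|_2^2\big).\tag{10}
$$

Define measures $\nu_b(A)=\mathbb E[\pi_b\mathbf 1\{X\in A\}]$, with total masses $p'_b=\mathbb P(Y'=b)$. Let $Z_b$ be the process of Lemma 1 on $\mathcal G_0$ for $\nu_b$, and let $N_b$ be standard normal, all independent. Put

$$
Z_\psi=\sqrt M\sum_{b\in L_0}\sqrt{q_b}\,\Big(Z_b(f_b)+C\sqrt{p'_b}\,N_b\Big).
$$

The expectation of the right side of (10) is $K\,\mathbb E(Z_\psi-Z_{\psi'})^2$. The tests (T2) transfer this bound from $Y'$ to $Y$:

$$
P(\psi-\psi')^2\le K\,\mathbb E(Z_\psi-Z_{\psi'})^2+KM^2D_0/m .\tag{11}
$$

Let $\hat q$ be the random weighting at which $Z_\psi$ is largest. By convexity, $\mathbb E\hat q\in Q$. The tests (T3) give $p'_b\le\frac87p_b+K(\lambda+t)/m$. Cauchy–Schwarz for each class, followed by Lemma 1, gives

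$$
\mathbb E\max_\psi Z_\psi\le KC\sqrt M\sum_{b\in L_0}\sqrt{p'_b\,\mathbb E\hat q_b}\le KC\sqrt{M\kappa}+KMD_0/\sqrt m .\tag{12}
$$

Now put

$$
S=\max_{\psi,\psi'}\big[P_m(\psi-\psi')^2-2P(\psi-\psi')^2\big]\ge0 .
$$

Any variable $V\in[0,1]$ has $\mathbb Ee^{V-2\mathbb EV}\le1$. It follows that $\mathbb ES\le2M^2\log|\Psi|/m$.

Given the sample, consider $\Gamma_\psi=m^{-1/2}\sum_iN'_i\,\psi(X_i,\pi_i,Y_i)$, with independent standard normal $N'_i$. By (11), its increments are dominated by those of

$$
KZ_\psi+K\sqrt{S+M^2D_0/m}\;N''_\psi,
$$

where the $N''_\psi$ are further independent standard normals. By (S2), (12) and $\mathbb E\max_\psi N''_\psi\le\sqrt{2\log|\Psi|}$,

$$
\mathbb E\max_\psi\Gamma_\psi\le KC\sqrt{M\kappa}+KMD_0/\sqrt m .
$$

Each $\psi$ lies in $[0,M]$ and has $P\psi^2\le M$. Symmetry therefore gives $\mathbb E\max|\Gamma_\psi|\le2\,\mathbb E\max\Gamma_\psi+\sqrt M$. Now (S3) proves (9).

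For $q\in Q'$, let $\hat f_q$ maximize $P_m\psi_{q,f}$ over $\mathcal N_0$, and set $h_q=h^{q,\hat f_q}$. For any other $q\in Q$, use the classifier of a representative in $Q'$, chosen from the coordinates of $q$ in $L_0$. Rounding changes the gain by at most $M/n\le\varepsilon$. So (7) and (9) imply

$$
G_q(h_q)\ge1-R_Q(f^*)-K(\varepsilon+\rho)\qquad\text{for all }q\in Q.\tag{13}
$$

**Step 5: one classifier for all weightings.** The classifiers $h_q$ predict only labels in $L_0$, so we restrict weightings to those coordinates. Use the Euclidean norm and its dual

$$
\|q\|^2=\sum_{b\in L_0}\frac{p_bq_b^2}{\omega_b},\qquad\|g\|_*^2=\sum_{b\in L_0}\frac{\omega_bg_b^2}{p_b}.
$$

By (5), $\|q\|^2\le M\sqrt\kappa$ on $Q$.

On the fourth part of the data, run projected online gradient descent over $Q$ with step size $\sqrt{M/m}$. At the iterate $q^i$, use the loss vector

$$
\hat g^i=(h_{q^i})_{Y_i}(X_i)\,e_{Y_i}.
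$$

Its conditional mean $g^i$ satisfies $\langle q,g^i\rangle=G_q(h_{q^i})$. The learner returns $\hat h=m^{-1}\sum_ih_{q^i}$.

We have $\|\hat g^i\|_*^2\le\mathbf 1\{Y_i\in L_0\}\,\omega_{Y_i}/p_{Y_i}$. This variable has mean at most $\sqrt\kappa$. It is at most $M/\tau$, because $\omega_b^2\le Mp_b$. Since $Mt/\tau\le4n$, (S4) gives $\sum_i\|\hat g^i\|_*^2\le Kn\sqrt\kappa$ with probability at least $1-e^{-t}$. Also $\|g^i\|_*^2\le\sqrt\kappa$, by Jensen's inequality.

For the analysis, let $\tilde q^i$ be the iterates of the same algorithm on the loss vectors $g^i-\hat g^i$. For every $q\in Q$,

$$
\sum_i\langle q^i-q,g^i\rangle=\sum_i\langle q^i-q,\hat g^i\rangle+\sum_i\langle\tilde q^i-q,g^i-\hat g^i\rangle+\sum_i\langle q^i-\tilde q^i,g^i-\hat g^i\rangle .
$$

By (S5), the first two sums are at most $K\sqrt{M\kappa n}$. The third does not depend on $q$. It is a martingale whose increments and conditional variances are bounded by $2M$. By (S4) it is at most $Kn\tau$, with probability at least $1-e^{-t}$. Thus, for all $q\in Q$,

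$$
G_q(\hat h)\ge\frac1m\sum_iG_{q^i}(h_{q^i})-K\varepsilon .
$$

Together with (13), this gives $R_Q(\hat h)\le R_Q(f^*)+K(\varepsilon+\rho)$. The failure probabilities sum to at most $6e^{-t}\le e^{-C^2}$. ∎

## Appendix C Lower Bound Proofs

Both constructions give the comparator the same risk on every class. Its robust risk then equals its $q$-weighted risk for every $q$, so it suffices to work with one weighting.

We use the following estimate. Swapping the masses $\mu(1\pm s)/2$ of two points, where $0\le s\le1/2$, contributes $\mu s\log\frac{1+s}{1-s}\le3\mu s^2$ to the Kullback–Leibler divergence.

### C.1 Proof of Theorem 2(a)

**The weighting.** Let $q$ be the average of three weightings: one attaining $\sigma$, one attaining $\kappa$, and one satisfying the hypothesis. Put $w_b=q_bp_b$ and $V=\sum_aw_aq_a$. Then

$$
V\ge\max\{1,\sigma^2/9\},\qquad\sum_b\sqrt{w_b}\ge\sqrt{\kappa/3},\qquad\max_bw_b\le11/12 .
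$$

Let $d=\lfloor C^2/9\rfloor$ and $V_b=V-w_bq_b$. Call $b$ *active* if $V_b\ge V/2$ and $w_b\ge8dM^2/n$.

At most one class fails the first condition. The other classes have total weighted mass at least $1/12$, so they carry at least a fifth of $\sum_b\sqrt{w_b}$. The classes failing the second condition carry at most $kM\sqrt{8d/n}$ of that sum. By the assumption on $n$,

$$
\sum_{b\text{ active}}\sqrt{w_b}\ge c\sqrt\kappa .\tag{14}
$$

Set $\theta_b=\sqrt{d/(nw_bV_b)}$ for active $b$, and $\theta_b=0$ otherwise. Then $M\theta_b\le1/2$.

**The class.** The inputs are points $o_b$ for $b\in[k]$, and points $x_{abjs}$ for $a\ne b$, $j\in[d]$ and $s=\pm1$. For signs $\zeta=(\zeta_{bj})$, define $f^\zeta$ as follows.

- At $x_{abjs}$, label $a$ has score $0$ and label $b$ has score $-s\zeta_{bj}$.
- At $o_b$, label $b$ has score $0$.
- All other scores are $-1$.

At every input one label wins with margin one. Let $\mathcal F=\{f^\zeta\}$.

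Each function $f^\zeta_b+1$ has two parts. The first is the indicator of one of the $k$ disjoint sets $\{o_b\}\cup\{x_{bb'js}:b',j,s\}$. The second is twice the indicator of a union of $d$ of the disjoint sets $\{x_{abjs}:a\ne b\}$. By Cauchy–Schwarz, the Rademacher complexity on $m$ points is at most $(1+2\sqrt d)/\sqrt m\le C/\sqrt m$.

**The distributions.** Let $\eta=1/24$ and set

$$
\mathbb P_\zeta(x_{abjs}\mid Y=a)=\frac{\eta w_b}{2d}(1+s\zeta_{bj}\theta_bq_a),\qquad\mathbb P_\zeta(x_{abjs}\mid Y=b)=\frac{\eta w_a}{2d}.
$$

Other classes put no mass on $x_{abjs}$. Each class has used probability at most $2\eta$.

On these points, $f^\zeta$ misclassifies class $a$ with a probability $\eta_a\le\eta$ that does not depend on $\zeta$. For $b\ne a$, put

$$
\mathbb P_\zeta(o_b\mid Y=a)=\frac{(\eta-\eta_a)w_b}{1-w_a},
$$

and place the rest of class $a$ at $o_a$. Every class now has risk exactly $\eta$ under $f^\zeta$.

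At $o_b$, class $b$ has weighted mass at least $(1-3\eta)w_b$, and any other class has at most $12\eta w_b=w_b/2$. At $x_{abjs}$, the function $f^\zeta$ also picks a label of largest weighted mass. So $f^\zeta$ minimizes the $q$-weighted error at every input. For any predictor $h$,

$$
\mathcal E_Q(h)\ge R_q(h)-R_q(f^\zeta),
$$

and the right side is a sum of nonnegative contributions from the inputs. This also covers learners that return arbitrary score functions, since $\sum_yu^f_y\le1$.

**The testing argument.** Fix $(b,j)$ and consider the contribution of the points $x_{abjs}$, over all $a$ and $s$. For any $h$, the contributions under $\zeta_{bj}=1$ and $\zeta_{bj}=-1$ add up to at least

$$
2\sum_{a\ne b}\frac{\eta w_aw_b}{2d}\,\theta_bq_a=\frac{\eta w_b\theta_bV_b}{d}.
$$

Estimate $\zeta_{bj}$ by the sign with the smaller contribution. A wrong estimate then costs at least half of this amount.

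Flipping $\zeta_{bj}$ changes the law of the sample by a divergence of at most $3n\eta w_b\theta_b^2V_b/d\le1/8$. By (S7) and (14), for some $\zeta$ and with probability at least $1/7$,

$$
\mathcal E_Q\ge\frac\eta{16}\sum_{b\text{ active}}\sqrt{\frac{d\,w_bV_b}{n}}\ge c\,C\sigma\sqrt{\frac\kappa n}.\qquad∎
$$

### C.2 Proof of Theorem 2(b)

By (S6), there is a set system of VC dimension at most $KC^2$ whose $k$-fold unions shatter $[N]\times\{\pm1\}$, for some integer $N$ of order $C^2k\log k$. For each $\zeta\in\{\pm1\}^N$, choose members $A_1,\dots,A_k$ whose union on this set is $\{(j,\zeta_j):j\in[N]\}$. Put $A_{k+1}=A_1$.

Let $q$ attain $\sigma$, and set $\theta=\sqrt{N/(6n)}/\sigma$. The assumption on $n$ gives $M\theta\le1/2$. Take $\mathcal X=[k]\times[N]\times\{\pm1\}$ and

$$
\mathbb P_\zeta\big((y,j,s)\mid Y=y\big)=\frac{1-s\zeta_j\theta q_y}{2N}.
$$

For a small universal constant $\eta\le1/4$, define the scores at $(y,j,s)$ by

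$$
f^\zeta_y=\frac14+\frac\eta2(1-\theta q_y),\qquad f^\zeta_b=\eta\,\mathbf 1\{(j,s)\in A_b\cup A_{b+1}\}\quad(b\ne y).
$$

Let $\mathcal F=\{f^\zeta\}$. Each score function is a sum of two terms. The first is the indicator of one of $k$ disjoint sets, times a number in $[0,1/2]$. The second is $\eta$ times an indicator from a system of VC dimension at most $KC^2$. By (S6), the Rademacher complexity is at most $(1/2+K\eta C)/\sqrt m$. So Assumption A holds when $\eta$ is small enough.

Under $f^{\zeta'}$, the largest competing score at $(y,j,s)$ is $\eta\mathbf 1\{s=\zeta'_j\}$, and the margin lies in $[0,1]$. If $\zeta'$ differs from $\zeta$ in $H$ coordinates, then under $\mathbb P_\zeta$

$$
R_y(f^{\zeta'})=\frac34+\frac{\eta\theta q_yH}{N},\qquad\text{so}\qquad\mathcal E_Q(f^{\zeta'})\ge\frac{\eta\theta\sigma^2H}{N}.
$$

Flipping one sign changes the law of the sample by a divergence of at most $3n\theta^2\sigma^2/N=1/2$. By (S7), for some $\zeta$ and with probability at least $1/7$,

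$$
\mathcal E_Q\ge\eta\theta\sigma^2/8\ge c\,C\sigma\sqrt{k\log k/n}.\qquad∎
$$

## Appendix D Standard Lemmas

Items (S2), (S3) and the Rademacher bound in (S6) can be found in Boucheron et al. (2013).

**(S1) Covering** (Alon et al., 1997). Let $0<\gamma\le B$. Suppose a class with values in $[-B,B]$ has fat-shattering dimension at most $d$ at scale $c\gamma$, where $d\ge1$. On any $m$ points it contains a sup-norm $\gamma$-cover of itself of log-cardinality at most $Kd\log^2(2mB/\gamma)$.

**(S2) Sudakov–Fernique.** If centered Gaussian vectors satisfy $\mathbb E(U_i-U_j)^2\le\mathbb E(V_i-V_j)^2$ for all $i,j$, then $\mathbb E\max_iU_i\le\mathbb E\max_iV_i$.

**(S3) Symmetrization and Bousquet's inequality.** Let $\Psi$ be a finite class with $0\le\psi\le B$ and $P\psi^2\le V$. For an independent sample $\xi_1,\dots,\xi_m$ from $P$ and independent standard normals $N_i$, with probability at least $1-e^{-t}$,

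$$
\max_\psi|P_m\psi-P\psi|\le K\Big(\mathbb E\max_\psi\Big|\frac1m\sum_iN_i\psi(\xi_i)\Big|+\sqrt{\frac{Vt}m}+\frac{Bt}m\Big).
$$

**(S4) Martingale concentration** (Freedman, 1975). Consider $m$ martingale differences, bounded by $B$ and with conditional variances at most $V$. Their sum is at most $\sqrt{2mVt}+Bt$ with probability at least $1-e^{-t}$.

**(S5) Online gradient descent** (Zinkevich, 2003). On a compact convex set of diameter $D$ in a Euclidean norm, projected gradient descent with step size $\eta$ satisfies, for every $q$ in the set,

$$
\sum_i\langle q^i-q,g^i\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_i\|g^i\|_*^2 .
$$

**(S6) VC classes.** A set system of VC dimension $d$ has Rademacher complexity at most $K\sqrt{d/m}$ on any $m$ points. For all $d\ge K$ and $k\ge2$, some system of VC dimension at most $d$ has $k$-fold unions of VC dimension at least $cdk\log k$ (Eisenstat and Angluin, 2007).

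**(S7) Assouad's lemma.** Let the law of the sample be indexed by a sign vector $\zeta$. Suppose that flipping one sign changes it by a Kullback–Leibler divergence of at most $1/2$. For any estimator $\hat\zeta$ and any costs $a_j\ge0$, there is a $\zeta$ with

$$
\mathbb P_\zeta\Big(\sum_ja_j\mathbf 1\{\hat\zeta_j\ne\zeta_j\}\ge\frac18\sum_ja_j\Big)\ge\frac17 .
$$

Indeed, for uniform $\zeta$, Pinsker's inequality shows that each sign is missed with probability at least $1/4$. The total cost never exceeds $\sum_ja_j$, so the displayed event has average probability at least $(1/4-1/8)/(1-1/8)=1/7$.
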